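# Sparse Recovery Beyond the Square-Root Bottleneck With Random Support Information of Arbitrarily Low Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a $k$-sparse signal measured by an $m\times n$ matrix of coherence $\mu>1/k$, given a support estimate of size $l$ and accuracy $\alpha$. We show that a typical estimate is far more valuable than a worst-case one. Let the matrix be any unit-norm tight frame with $n\ge 2m$, and fix any signal whose support columns are well conditioned. If $\alpha^2l\ge C\mu^2k^2\ln^2n$, a randomized polynomial-time decoder that knows $k/\alpha$ recovers the signal exactly from almost every estimate of that size and accuracy. For any fixed $\alpha>0$ and $\mu=O(1/\sqrt m)$, this raises the recoverable sparsity from order $\sqrt m$ to order $m/\ln^2n$, with no randomness in the matrix or the signal. For fixed $\alpha$, the size of the estimate is optimal up to logarithmic factors on the spike–Walsh matrix, where weighted ℓ₁-minimization can need almost the whole support. We also treat noise and, under a restricted isometry condition, compressible signals and nonuniform estimates.**

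***Index Terms*—Coherence, compressive sensing (CS), partial support information, square-root bottleneck.**

## I. Introduction

Compressive sensing seeks a sparse vector $\mathbf x\in\mathbb R^n$ from the measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf e$ is noise and the columns $\mathbf a_j$ of $\mathbf A\in\mathbb R^{m\times n}$ have unit length. Guarantees are usually stated through the following constants [1].

*Definition 1:* The *restricted isometry constant* (RIC) $\delta_k$ is the maximum of $\big|\|\mathbf{Av}\|_2^2-1\big|$ over $k$-sparse unit vectors $\mathbf v$.

*Definition 2:* The *restricted orthogonality constant* (ROC) $\theta_{k,k'}$ is the maximum of $|\langle\mathbf{Av},\mathbf{Av}'\rangle|$ over disjointly supported unit vectors that are $k$-sparse and $k'$-sparse. The *coherence* is $\mu=\theta_{1,1}$.

Note that $\theta_{1,k}\le\mu\sqrt k$. Coherence guarantees the recovery of all $k$-sparse signals only for $k=O(1/\mu)$, and the Welch bound gives $\mu^2\ge1/(2m)$ when $n\ge2m$. The resulting limit $k=O(\sqrt m)$ is called the *square-root bottleneck*. Dirac combs show that uniqueness can fail beyond it [2].

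Suppose now that the decoder has an estimate $T$ of the support $T_0$, with $|T_0|=k$, $|T|=l$ and $|T\cap T_0|=\alpha l$. The standard way to use it [3], [4] is weighted ℓ₁-minimization:

$$\min_{\mathbf u}\ w\|\mathbf u_T\|_1+\|\mathbf u_{T^c}\|_1\quad\text{subject to }\|\mathbf{Au}-\mathbf y\|_2\le\epsilon, \tag{2}$$

with $w\in[0,1]$. Friedlander *et al.* [4] obtained a gain for accuracy $\alpha>1/2$. Yu and Baek [5] obtained a gain for arbitrarily small $\alpha$ in some parameter ranges, through conditions of the form

$$\delta_{k+a}+\gamma'\theta_{k+a,b}<1,\qquad\text{in which }\gamma'\ge\sqrt{(k-\alpha l)/b}. \tag{3}$$

Chen and Li [6] later sharpened conditions of this type. Herzet *et al.* [7] showed that, with $g$ correct and $b$ wrong indices, $\mu<1/(2k-g+b-1)$ is sufficient, and necessary in the worst case, for the informed versions of several standard decoders. In (3) and in [7], the correct indices are in effect subtracted from $k$. An estimate with $o(k)$ correct indices is then worth almost nothing.

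The bottleneck can be passed by taking the signal to be random [8], or partly random [9]. In this letter we show that it suffices for the *estimate* to be random. Let $\mathbf A$ be a tight frame with $n\ge2m$, let $k>1/\mu$, and let $\lambda_0>0$ be the least eigenvalue of the Gram matrix of the columns in $T_0$. We prove that any fixed signal on $T_0$ is recovered in polynomial time, from almost every estimate of size $l$ and accuracy $\alpha$, once

$$\alpha^2l\ \ge\ C\lambda_0^{-2}\mu^2k^2\ln n\,\ln(k/\alpha). \tag{4}$$

Here $C$ is absolute, and the decoder must know $k/\alpha$. Up to logarithms, the estimate thus *multiplies* the recoverable sparsity $1/\mu$ by $\alpha\sqrt l$.

The idea is that the interference in $\mathbf A^T\mathbf y$ is a sum over the support, so a sample of the support can estimate it. Sampling is used similarly for dense constraint problems [10] and for Max-Cut with noisy predictions [11]. Here the values of the signal are unknown even on the sample, and its dynamic range is unbounded. We meet the first difficulty by adding a sampled correction to a thresholding iteration of the type in [12]. We meet the second by forcing the intermediate results into a small family that does not depend on the sample, which allows the sample to be reused. This way of reusing randomness goes back to Saks and Zhou [13].

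Section II describes the decoder and proves the main theorems. Section III compares them with earlier conditions and proves lower bounds. Section IV covers noise, compressible signals and nonuniform estimates, and Section V concludes.

## II. Recovery From a Random Support Estimate

For an index set $B$, the vector $\mathbf x_B$ agrees with $\mathbf x$ on $B$ and vanishes elsewhere. We write $\mathbf A_B$ for the column submatrix, $\mathbf A_B^\dagger$ for its pseudoinverse, and $\lambda(B)$ for the least eigenvalue of $\mathbf A_B^T\mathbf A_B$. Vectors indexed by $B$ are padded with zeros when needed, and $\|\mathbf A\|$ is the spectral norm. Put $\mathbf G=\mathbf A^T\mathbf A-\mathbf I$. The map $\mathrm{clip}_\tau$ truncates each entry to $[-\tau,\tau]$, and $\mathrm{soft}_\tau(\mathbf z)=\mathbf z-\mathrm{clip}_\tau(\mathbf z)$.

For integers $2\le K\le n/2$ and $1\le l\le K$, define

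$$\theta=\max\Big\{\theta_{1,K},\ \sqrt\mu,\ \frac1{\sqrt K}\Big\},\qquad \gamma=100\sqrt{\frac Kl\,\ln n\,\ln K}, \tag{5}$$

$$\lambda=\gamma\theta,\qquad \beta=\frac{\lambda}{1000\,\theta^2K\ln n},\qquad \rho=1-\frac{\beta\lambda}2=1-\frac{5\ln K}{l}.$$

The number $\theta$ is found by sorting the rows of $\mathbf G$. If $\mu K\ge1$, then $\theta\le\mu\sqrt K$.

The decoder receives $\mathbf A$, $\mathbf y$, the set $T$ of size $l$, the integer $K$ and a noise level $\eta\ge0$. It first draws indices $i_0,\dots,i_{l-1}$, once and for all. When $s$ distinct indices have appeared, the next one is a uniform choice among them with probability $s/K$. Otherwise it is a uniform choice among the unused elements of $T$. Starting from $F=\emptyset$, the decoder then repeats the following steps.

1) Put $\mathbf p=\mathbf A_F^\dagger\mathbf y$, $\mathbf b=\mathbf A^T(\mathbf y-\mathbf{Ap})$, $\tau_0=\max\{\sqrt K\|\mathbf b\|_\infty,2\eta\}$ and $\tau_t=\rho^t\tau_0$.

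2) With $\mathbf v_0=\mathbf 0$, compute $\mathbf z_0,\dots,\mathbf z_l$ from

$$\begin{aligned}\mathbf z_t&=\mathbf b-\mathbf G\mathbf v_t,\\ \mathbf v_{t+1}&=(1-\beta)\mathbf v_t+\beta\Big(\mathrm{soft}_{\tau_t}(\mathbf z_t)+K\,\mathrm{clip}_{\tau_t}(\mathbf z_t)_{\{i_t\}}\Big).\end{aligned} \tag{6}$$

At the first $t\le l$ with $\tau_t\le3\eta$, if there is one, output $\hat{\mathbf x}=\mathrm{soft}_{\tau_t}(\mathbf p+\mathbf z_t)$ and stop.

3) Otherwise let $r_1\ge r_2\ge\cdots$ be the magnitudes of the entries of $\mathbf p+\mathbf z_l$ outside $F$, followed by zeros. Find the least $q$ with $r_q-r_{q+1}>2\tau_l$, and add the indices of $r_1,\dots,r_q$ to $F$. Report failure if there is no such $q$ or if $|F|>K$.

There are at most $K+1$ passes, so the decoder uses $O(mn^2+K^2n^2)$ arithmetic operations.

**Theorem 2.1:** Fix $\mathbf x$ and $\mathbf e$ in (1), and a set $U\supseteq\mathrm{supp}(\mathbf x)$ of size $K$, where $2\le K\le n/2$. Let $T$ be a uniformly random $l$-subset of $U$. Suppose that

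$$\lambda(U)\ge\gamma\theta, \tag{7}$$

$$\eta\ge\max\big\{\|\mathbf A_U^\dagger\mathbf e\|_\infty,\ \|\mathbf A^T(\mathbf I-\mathbf A_U\mathbf A_U^\dagger)\mathbf e\|_\infty\big\}. \tag{8}$$

Then, with probability at least $1-n^{-5}$ over $T$ and the decoder's choices,

$$|\hat x_i-x_i|\le\min\{|x_i|,6\eta\}\quad\text{for all }i. \tag{9}$$

In particular, recovery is exact when $\mathbf e=\mathbf 0$ and $\eta=0$. The set $U$ is unknown to the decoder and may consist mostly of wrong indices. Nothing is assumed about the signs or sizes of the entries of $\mathbf x$, and $\mathbf x$ need not be the only sparse solution. The next theorem expresses the result in terms of size and accuracy.

**Theorem 2.2:** Fix $\mathbf x$ supported in a set $T_0$ of size $k\ge2$, and let $\mathbf y=\mathbf{Ax}$. Let $T$ be uniformly distributed over the sets with $|T|=l$ and $|T\cap T_0|=\alpha l\ge1$. Put $K=\lfloor k/\alpha\rfloor$, and suppose that

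$$K\|\mathbf A\|^2\le\frac n{1000\ln n},\qquad \lambda(T_0)\ge4\gamma\theta. \tag{10}$$

Then the decoder with $\eta=0$ returns $\mathbf x$ with probability at least $1-n^{-2}$.

*Proof of Theorem 2.1:* The columns have unit length, so (7) gives $\lambda\le1$. Since $\gamma\ge98$, it follows that

$$\theta^2K\ge1,\qquad K\ge\theta^{-2}\ge\gamma^2>9000,\qquad\beta\le10^{-3}. \tag{11}$$

Given the earlier indices, a uniform unused element of $T$ is, by symmetry, uniform on the $K-s$ unused elements of $U$. Hence $i_0,\dots,i_{l-1}$ are independent and uniform on $U$. We first analyze a single pass.

**Lemma 2.3:** Let $\mathbf b=\mathbf h+\mathbf{Gh}+\boldsymbol\nu$ and $\tau_0\ge4\theta\|\mathbf h\|_2$ be nonrandom, where $\mathrm{supp}(\mathbf h)\subseteq U$, $\boldsymbol\nu_U=\mathbf 0$ and $\|\boldsymbol\nu\|_\infty\le\eta$. With probability at least $1-2l\,n^{-7}$, the iteration (6) satisfies

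$$\|\mathbf z_t-\mathbf h-\boldsymbol\nu\|_\infty\le\tau_t/2 \tag{12}$$

for every $t\le l$ with $\tau_t\ge2\eta$.

*Proof:* The case $\tau_0=0$ is trivial. Otherwise consider the auxiliary iteration in which $\mathrm{soft}_{\tau_t}(\mathbf z_t)$ is replaced by its restriction to $U$. We prove (12) for this iteration and all $t\le l$. That suffices, because (12) and $\tau_t\ge2\eta$ bound the entries of $\mathbf z_t$ outside $U$ by $\tau_t$. The restriction then has no effect, so by induction the two iterations agree while $\tau_t\ge2\eta$.

In the auxiliary iteration, $\mathbf u_t=\mathbf h-\mathbf v_t$ is supported in $U$, and

$$\mathbf z_t-\mathbf h-\boldsymbol\nu=\mathbf G\mathbf u_t.$$

Let $\mathbf c_t=\mathrm{clip}_{\tau_t}(\mathbf z_t)$ and $\boldsymbol\zeta_t=(\mathbf c_t)_U-K(\mathbf c_t)_{\{i_t\}}$. Given the past, $\boldsymbol\zeta_t$ has mean zero. The large bracket in (6) equals $(\mathbf z_t)_U-\boldsymbol\zeta_t$. Writing $\mathbf G_U$ for the principal submatrix on $U$, we obtain the linear recursion

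$$\mathbf u_{t+1}=\mathbf B\mathbf u_t+\beta\boldsymbol\zeta_t,\qquad \mathbf B=(1-\beta)\mathbf I-\beta\mathbf G_U=\mathbf I-\beta\mathbf A_U^T\mathbf A_U. \tag{13}$$

Each row of $\mathbf G_U$ has ℓ₂-norm at most $\theta$. Hence $\|\mathbf A_U\|^2\le1+\theta\sqrt K\le2\theta^2K\le1/\beta$, and the eigenvalues of $\mathbf B$ lie in $[0,1-\beta\lambda]\subseteq[0,\rho^2]$.

Fix $j\in\{1,\dots,n\}$. Let $\mathbf g_0$ be the restriction to $U$ of column $j$ of $\mathbf G$, and let $\mathbf g_q=\mathbf B^q\mathbf g_0$. We claim that

$$\|\mathbf g_q\|_2\le\theta\rho^{2q},\qquad\|\mathbf g_q\|_\infty\le2\theta^2\rho^q. \tag{14}$$

The first bound is immediate. The second holds for $q=0$ because $\mu\le\theta^2$. It follows for all $q$ by induction, since

$$\|\mathbf g_{q+1}\|_\infty\le(1-\beta)\|\mathbf g_q\|_\infty+\beta\theta\|\mathbf g_q\|_2\le2\theta^2\rho^q(1-\beta/2)\le2\theta^2\rho^{q+1}.$$

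By (13),

$$(\mathbf G\mathbf u_t)_j=\langle\mathbf g_t,\mathbf h\rangle+\sum_{s=0}^{t-1}X_s,\qquad X_s=\beta\langle\mathbf g_{t-1-s},\boldsymbol\zeta_s\rangle. \tag{15}$$

The first term is at most $\theta\rho^{2t}\|\mathbf h\|_2\le\tau_t/4$ in magnitude. For fixed $t\ge1$, the $X_s$ are martingale differences. Put $q=t-1-s$, so that $\rho^q\tau_s=\tau_{t-1}$. By (14),

$$|X_s|\le\beta\|\mathbf g_q\|_\infty\cdot2K\tau_s\le4\beta\theta^2K\tau_{t-1}\le R:=\frac{4\tau_{t-1}}{1000\ln n},$$

$$\mathbb E[X_s^2\mid i_0,\dots,i_{s-1}]\le\beta^2K\|\mathbf g_q\|_2^2\,\tau_s^2\le\beta^2\theta^2K\rho^{2q}\tau_{t-1}^2.$$

As $\sum_q\rho^{2q}\le2/(\beta\lambda)$, the conditional variances sum to at most $V:=2\tau_{t-1}^2/(1000\ln n)$. Freedman's inequality [14] states that

$$\Pr\Big(\Big|\sum_sX_s\Big|>\xi\Big)\le2\exp\Big(-\frac{\xi^2}{2V+2R\xi/3}\Big).$$

For $\xi=\tau_{t-1}/5\le\tau_t/4$, the right side is at most $2n^{-8}$. A union bound over $j$ and $t$ proves the lemma. ■

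We return to the theorem. Put

$$\mathbf x^\circ=\mathbf x+\mathbf A_U^\dagger\mathbf e,\qquad \mathbf e^\perp=(\mathbf I-\mathbf A_U\mathbf A_U^\dagger)\mathbf e,\qquad\boldsymbol\nu=\mathbf A^T\mathbf e^\perp.$$

Then $\mathbf y=\mathbf{Ax}^\circ+\mathbf e^\perp$ and $\boldsymbol\nu_U=\mathbf 0$. By (8), both $\|\boldsymbol\nu\|_\infty$ and $\|\mathbf x^\circ+\boldsymbol\nu-\mathbf x\|_\infty$ are at most $\eta$.

Call $F$ a *level set* if it is empty or equals $\{i:|x_i^\circ|\ge c\}$ for some $c>0$. There are at most $K+1$ level sets. They lie in $U$ and do not depend on $T$.

For a level set $F$, put $\mathbf h=\mathbf x^\circ-\mathbf p$. Then $\mathbf b=\mathbf h+\mathbf{Gh}+\boldsymbol\nu$. Restricting this identity to $U$ gives $\|\mathbf h\|_2\le\sqrt K\|\mathbf b\|_\infty/\lambda$, so $4\theta\|\mathbf h\|_2\le4\tau_0/\gamma\le\tau_0$. Thus Lemma 2.3 applies. Its conclusion holds for all level sets at once, except with probability $2l(K+1)n^{-7}\le n^{-5}$. Assume that it does. In any pass that starts from a level set, we then have

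$$\|\mathbf p+\mathbf z_t-\mathbf x^\circ-\boldsymbol\nu\|_\infty\le\tau_t/2\quad\text{whenever }\tau_t\ge2\eta. \tag{16}$$

Such a pass ends in one of two ways.

*Case 1) The decoder stops at time $t$.* Either $t=0$ or $\tau_{t-1}>3\eta$, so $2\eta\le\tau_t\le3\eta$. By (16), $\|\mathbf p+\mathbf z_t-\mathbf x\|_\infty\le\tau_t$. After soft thresholding, each entry lies between $0$ and $x_i$ and is within $2\tau_t$ of $x_i$. This gives (9).

*Case 2) The decoder reaches Step 3.* Here $\tau:=\tau_l>3\eta$, so $\tau_0=\sqrt K\|\mathbf b\|_\infty$. Let $a=\max_{i\notin F}|x_i^\circ|$. Since $\mathbf e^\perp$ is orthogonal to the columns in $F$,

$$\mathbf{Ah}=(\mathbf I-\mathbf A_F\mathbf A_F^\dagger)\mathbf A\mathbf x^\circ_{F^c}.$$

Hence $\|\mathbf{Ah}\|_2\le Ka$ and $\|\mathbf b\|_\infty\le Ka+\eta$. Using $\rho^l\le K^{-5}$, we find

$$\tau\le K^{-9/2}(Ka+\eta)\le K^{-3}a+\tau/2,$$

and so $a\ge7K\tau$.

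By (16), $\|\mathbf p+\mathbf z_l-\mathbf x^\circ\|_\infty\le\tau$. Therefore $r_1\ge(7K-1)\tau$ and $r_{K+1}\le\tau$, so a gap larger than $2\tau$ exists. Every selected index $i$ and every unselected index $j\notin F$ satisfy

$$|x_i^\circ|\ge r_q-\tau>r_{q+1}+\tau\ge|x_j^\circ|,$$

and in particular $x_i^\circ\ne0$. The new $F$ is thus a strictly larger level set.

The decoder starts from a level set, and Case 2 can occur at most $K$ times. It therefore ends in Case 1. ■

For Theorem 2.2 we use two published facts. Part a) below is [15, Theorem 3.1] with deviation $1/2$ and exponent $3$. Part b) is the matrix Chernoff bound for sampling without replacement [16, Theorem 2.2].

**Lemma 2.4:** Let $\mathbf X$ have $N$ unit columns $\mathbf x_j$ and coherence at most $\mu$. Let $W$ be a uniformly random set of $s$ column indices, and put $\omega=s\|\mathbf X\|^2/N$.

a) If $\mu\le1/(16\ln N)$ and $\omega\le1/(473\ln N)$, then $\Pr(\|\mathbf X_W^T\mathbf X_W-\mathbf I\|\ge1/2)\le216N^{-3}$.

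b) Let $\boldsymbol\Pi$ be an orthogonal projection of rank $k$ with $\|\boldsymbol\Pi\mathbf x_j\|_2^2\le R$ for all $j$. Then $\Pr(\|\boldsymbol\Pi\mathbf X_W\|^2\ge\xi)\le k(3\omega/\xi)^{\xi/R}$ for $\xi\ge\omega$.

*Proof of Theorem 2.2:* We view $T$ as a sample from a random enlargement of $T_0$. Put $r=\alpha l$, so that $K=\lfloor kl/r\rfloor$. Since $(k-r)(l-r)\ge0$, we have $k+l-r\le K$. Also $K\le n/2$ by (10).

Let $W$ be a uniform $(K-k)$-subset of $T_0^c$, let $U=T_0\cup W$, and let $T$ be a uniform $l$-subset of $U$. The event $\mathcal H=\{|T\cap T_0|=r\}$ is independent of $W$. Conditioned on $\mathcal H$, the set $T$ has the distribution in the theorem.

The variable $|T\cap T_0|$ is hypergeometric, with mode $\lfloor(k+1)(l+1)/(K+2)\rfloor$. Write $kl=rK+r'$ with $0\le r'<r$. Then

$$(k+1)(l+1)=r(K+2)+(r'+k+l+1-2r),$$

and the last bracket lies in $[1,K]$. The mode is therefore $r$, and $\Pr(\mathcal H)\ge1/(l+1)$.

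Next we verify (7), which is immediate if $W$ is empty. By (10), $\lambda\le1/4$, so (11) holds and $\mu\le\theta^2\le\gamma^{-2}\le1/(1000\ln n)$. Let $\boldsymbol\Pi$ project onto the span of the columns in $T_0$. For $j\notin T_0$,

$$\|\boldsymbol\Pi\mathbf a_j\|_2^2\le\theta^2/\lambda(T_0)\le\gamma^{-2}\le1/(1000\ln n).$$

Apply Lemma 2.4 to $\mathbf X=\mathbf A_{T_0^c}$, for which $N\ge n/2$ and $\omega\le1/(500\ln n)$. Except with probability $1728n^{-3}+n^{-100}$, we have $\lambda(W)\ge1/2$ and $\|\boldsymbol\Pi\mathbf A_W\|^2\le1/8$. For $\mathbf u$ supported in $T_0$ and $\mathbf v$ supported in $W$, these bounds give $|\langle\mathbf{Au},\mathbf{Av}\rangle|\le\frac12\|\mathbf{Au}\|_2\|\mathbf{Av}\|_2$. Consequently,

$$\|\mathbf A(\mathbf u+\mathbf v)\|_2^2\ge\tfrac12\big(\|\mathbf{Au}\|_2^2+\|\mathbf{Av}\|_2^2\big)\ge\lambda\|\mathbf u+\mathbf v\|_2^2,$$

which is (7).

By Theorem 2.1, the failure probability given $\mathcal H$ is at most $1728n^{-3}+n^{-100}+(l+1)n^{-5}$. This is below $n^{-2}$ because $n\ge2K>18000$. ■

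## III. Discussion

We now set our conditions against the earlier ones.

1) Condition (7) holds for every $U$ if $\delta_K+\gamma\theta\le1$. This has the shape of (3) with $b=1$. The coefficient in (3) is then at least $\sqrt{k-\alpha l}$. Ours, for $K=k/\alpha$, is $\sqrt{k/(\alpha l)}$ up to constant and logarithmic factors. The number of correct indices divides $k$ instead of being subtracted from it.

2) If $k>1/\mu$, then $\theta\le\mu\sqrt K$, and (4) with $C=400^2$ implies the second inequality in (10). For a tight frame with $n\ge2m$ it implies the first one too. Indeed, $K\|\mathbf A\|^2/n=K/m\le2\mu^2K$, while (4) and $l\le K$ give $\mu^2K\le1/(C\ln n\ln K)$. This proves the statement in Section I. For $l=k$ and $\mu=O(1/\sqrt m)$, it allows $k$ of order $\alpha^2\lambda_0^2m/\ln^2n$.

3) The guarantees in [4]–[7] hold for all estimates and all signals simultaneously. Ours hold for each fixed signal and most estimates, and our constants are large. The decoder also needs $K$. If $K$ is unknown, trying every value gives at most $n$ candidates, among which $\mathbf x$ appears with the stated probability.

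The next theorem shows that the order $\mu^2k^2$, the restriction to typical estimates and the departure from (2) are all necessary. Let $m$ be a power of two, and let $\mathbf H$ be the Walsh matrix, with entries $(-1)^{\langle t,\xi\rangle}/\sqrt m$ for $t,\xi\in\mathbb F_2^{\log_2m}$. Then $[\mathbf I\ \mathbf H]$ is a tight frame with $n=2m$ and $\mu=1/\sqrt m$. The construction uses combs as in [2]; see [17] for other examples with many sparse representations.

**Theorem 3.1:** Let $\mathbf A=[\mathbf I\ \mathbf H]$ and $\mathbf e=\mathbf 0$. Let $k$ be a power of two with $2\sqrt m\le k\le m$, and put $d=\mu^2k^2/2$. There are $2^d$ signals with the same measurements, each with a support $T_0$ of size $k$ and $\lambda(T_0)=1-1/\sqrt2$, such that a) and b) hold.

a) Let $T$ be drawn as in Theorem 2.2, with $\alpha\ge k/n$ and $\alpha l\le\min\{k/3,(d\ln d)/4\}$. For every decoder, one of these signals is recovered with probability at most $\exp(-\sqrt d/2)$.

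b) Some estimate of size $k-m/k$ has accuracy $1$ for two of these signals.

Moreover:

c) Some $k$-sparse signal with $\lambda(T_0)=1$ is not a minimizer of (2), for any $w\in[0,1]$ and any $T$ with $\alpha l<k-\sqrt m$.

*Proof:* Choose subspaces $V\subset V'$ of $\mathbb F_2^{\log_2m}$ of sizes $k/2$ and $k$. Put $s=|V'^\perp|=m/k=k/(2d)$. Select $d$ of the $k/2$ cosets of $V^\perp$, and split the $j$th into its two cosets $C_j^+$ and $C_j^-$ of $V'^\perp$. The indicator of a coset $C=\xi+V'^\perp$ satisfies

$$(\mathbf H\mathbf 1_C)(t)=\frac s{\sqrt m}(-1)^{\langle t,\xi\rangle}\mathbf 1_{V'}(t). \tag{17}$$

It follows that $\mathbf H\mathbf 1_{C_j^+}$ and $-\mathbf H\mathbf 1_{C_j^-}$ agree outside $V$.

Let $\mathbf y=\sum_j\mathbf H\mathbf 1_{C_j^+}+c\mathbf 1_V$ with $c$ large. For each $\sigma\in\{+,-\}^d$, the vector $\mathbf y-\sum_j\sigma_j\mathbf H\mathbf 1_{C_j^{\sigma_j}}$ has support exactly $V$. So $\mathbf y$ has a representation whose support $S_\sigma$ consists of the spikes in $V$ and the frequencies in $\Omega=\bigcup_jC_j^{\sigma_j}$. Its size is $k/2+ds=k$.

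Restricted to $V$, each column of $\mathbf H$ has squared norm $k/(2m)$. Two such restrictions are equal if their indices lie in the same coset of $V^\perp$, and orthogonal otherwise. The $V\times\Omega$ submatrix of $\mathbf H$ thus has squared norm $sk/(2m)=1/2$, which gives $\lambda(S_\sigma)=1-1/\sqrt2$. Removing $C_1^{\sigma_1}$ from $S_\sigma$ proves b).

For a), draw $\sigma$ uniformly and put $r=\alpha l$. Given $T$, the vector $\sigma$ is uniform on $\{\sigma:|T\cap S_\sigma|=r\}$. Let $Z$ count the $j$ for which $T$ misses $C_j^+\cup C_j^-$. The signs at these positions can be changed freely, so any decoder succeeds with probability at most $\mathbb E\,2^{-Z}$.

Given $\sigma$, the set $T$ is the union of two independent samples without replacement. Its membership indicators are therefore negatively associated [18]. In particular, a product of nonnegative increasing functions of disjoint groups of them has mean at most the product of the means. Hence $\mathbb E\,2^{-Z}\le(1-\pi_0/2)^d$, where

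$$\pi_0=\prod_{i=0}^{s-1}\Big(1-\frac r{k-i}\Big)\Big(1-\frac{l-r}{n-k-i}\Big)$$

is the probability of missing a given pair of cosets. We have $s\le k/4\le(n-k)/4$, and $\alpha\ge k/n$ means that $(l-r)/(n-k)\le r/k$. As $r\le k/3$, each of the $2s$ factors is at least $1-4r/(3k)\ge\exp(-2r/k)$. Thus $\pi_0\ge\exp(-2r/d)\ge d^{-1/2}$, which proves a).

For c), let $\mathbf x$ equal $1$ on the spikes in $V'$ and $0$ elsewhere. Its objective value in (2) is at least $k-\alpha l$. By (17), the vector equal to $\sqrt m/s$ on the frequencies in $V'^\perp$ has the same measurements, and its objective value is at most $\sqrt m$. ■

As an example, take this matrix with $k=m^{3/4}$, a fixed $\alpha>0$ and supports with $\lambda(T_0)\ge1/4$. A random estimate of size $O(\sqrt m\ln^2m)$ suffices, and size of order $\sqrt m\ln m$ is necessary. Worst-case estimates and the program (2) both need $(1-o(1))m^{3/4}$ correct indices.

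## IV. Extensions

We first specialize (8) to bounded and Gaussian noise.

**Corollary 4.1:** Keep the hypotheses on $\mathbf A$, $\mathbf x$ and $T$ of Theorem 2.1 or Theorem 2.2, and let $\mathbf e$ in (1) be independent of $T$.

a) If $\|\mathbf e\|_2\le\epsilon$ and $\eta=\sqrt2\,\epsilon$, then (9) holds with the probability stated in that theorem.

b) If $\mathbf e\sim N(0,\sigma^2\mathbf I_m)$ and $\eta=\sigma\sqrt{8\ln n}$, then, with the failure probability increased by $1/n$,

$$\|\hat{\mathbf x}-\mathbf x\|_2^2\le\sum_i\min\{x_i^2,\ 288\,\sigma^2\ln n\}.$$

*Proof:* Under (7), the Schur complement formula bounds each diagonal entry of $(\mathbf A_U^T\mathbf A_U)^{-1}$ by $(1-\theta^2/\lambda)^{-1}\le2$. The right side of (8) is therefore the largest magnitude of $n$ inner products of $\mathbf e$ with vectors of length at most $\sqrt2$. This proves (8) in case a). In case b), each inner product exceeds $\eta$ in magnitude with probability at most $n^{-2}$. The proof of Theorem 2.2 is unaffected, since $\mathcal H$ is independent of $(U,\mathbf e)$. ■

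So far the estimate has been exactly uniform, and part a) only bounds the ℓ₂-error by $9\sqrt k\,\epsilon$. Both points can be improved if $\delta_{2K}<1$, at the price of a factor that is logarithmic in the target precision. In the next theorem the estimate is a list of independent guesses from a distribution unknown to the decoder.

**Theorem 4.2:** Suppose $2\le K\le n/2$ and $\kappa:=1-\delta_{2K}>0$. Fix any $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|_1\le R$, any $\mathbf e$ with $\|\mathbf e\|_2\le\epsilon$, and any index set $T_0$. Let $l$ indices be drawn independently from a distribution $\pi$ with

$$\pi_i\le1/K\ \text{ for all }i,\qquad\pi_i\ge(1-\kappa/10)/K\ \text{ for }i\in T_0.$$

Let $J\ge1$ be an integer, and suppose that $l\ge C_1J\kappa^{-2}(1+\mu K)^2\ln n$. A decoder that knows $K,R,\epsilon,J$ and solves $O(l)$ convex programs achieves

$$\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{C_2}{\kappa^2}\Big(\epsilon+\frac{\|\mathbf x_{T_0^c}\|_1+2^{-J}R}{\sqrt K}\Big) \tag{18}$$

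with probability at least $1-Jn^{-2}$. The constants $C_1,C_2$ are absolute.

For $K=k$, any $\delta_{2k}<1$ is allowed, whereas the sharp bound for ℓ₁-minimization is $\delta_{2k}<1/\sqrt2$ [19].

*Proof:* Let $U$ index the $K$ largest entries in magnitude of a vector $\mathbf h$. The argument of [20] gives, for any $\delta_{2K}<1$,

$$\kappa\|\mathbf h_U\|_2\le\sqrt2\,\delta_{2K}\|\mathbf h_{U^c}\|_1/\sqrt K+\sqrt{1+\delta_{2K}}\,\|\mathbf{Ah}\|_2.$$

Since $\|\mathbf h_U\|_1\le\sqrt K\|\mathbf h_U\|_2$ and $\|\mathbf h_{U^c}\|_2\le\|\mathbf h\|_1/\sqrt K$, we deduce

$$\kappa\|\mathbf h\|_1\le\sqrt2\big(\|\mathbf h_{U^c}\|_1+\sqrt K\|\mathbf{Ah}\|_2\big), \tag{19}$$

$$\kappa\|\mathbf h\|_2\le\sqrt2\big(\|\mathbf h\|_1/\sqrt K+\|\mathbf{Ah}\|_2\big). \tag{20}$$

Define the unknown weights $w_i=1-K\pi_i\in[0,1]$, and let $\Psi(\mathbf u)=\sum_iw_i|u_i|$. Suppose $\|\mathbf{Au}-\mathbf y\|_2\le\epsilon$ and put $\mathbf h=\mathbf u-\mathbf x$, so that $\|\mathbf{Ah}\|_2\le2\epsilon$. As $\sum_i(1-w_i)=K$, we have $\Psi(\mathbf h)\ge\|\mathbf h_{U^c}\|_1$. Also $w_i\le\kappa/10$ on $T_0$. The triangle inequality and (19) yield

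$$\begin{aligned}\Psi(\mathbf u)-\Psi(\mathbf x)&\ge\|\mathbf h_{U^c}\|_1-\frac\kappa5\|\mathbf h\|_1-2\|\mathbf x_{T_0^c}\|_1\\&\ge\frac\kappa2\|\mathbf h\|_1-2\sqrt K\epsilon-2\|\mathbf x_{T_0^c}\|_1.\end{aligned} \tag{21}$$

Let $\mathbf s=\mathrm{sign}(\mathbf u)$. From one index $i\sim\pi$ the decoder can form $\mathbf g=\mathbf s+K\mathbf G\mathbf s_{\{i\}}$, which satisfies $\|\mathbf g\|_\infty\le\Gamma:=1+\mu K$. Its mean is

$$\bar{\mathbf g}=(w_is_i)_i+\mathbf A^T\mathbf A\mathbf f,\qquad f_i=K\pi_is_i.$$

The first term is a subgradient of $\Psi$ at $\mathbf u$. The vector $\mathbf f$ is a convex combination of $K$-sparse vectors with entries in $\{0,\pm1\}$, so $\|\mathbf{Af}\|_2\le\sqrt{2K}$. With (21), this gives

$$\langle\bar{\mathbf g},\mathbf u-\mathbf x\rangle\ge\frac\kappa2\big(\|\mathbf u-\mathbf x\|_1-\Delta\big),\qquad\Delta=\frac{10\sqrt K\epsilon+4\|\mathbf x_{T_0^c}\|_1}\kappa. \tag{22}$$

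We now apply mirror descent [21], restarted with shrinking radii as in [22]. We need the following property. Let $X$ be a closed convex subset of an ℓ₁-ball of radius $R'$, and let vectors $\mathbf g_t$ with $\|\mathbf g_t\|_\infty\le\Gamma$ be revealed one at a time. Solving one convex program per step, mirror descent chooses $\mathbf u_t\in X$ before seeing $\mathbf g_t$, so that

$$\sum_{t=1}^N\langle\mathbf g_t,\mathbf u_t-\mathbf u\rangle\le C_0R'\Gamma\sqrt{N\ln n}\quad\text{for all }\mathbf u\in X,$$

where $C_0$ is absolute.

Put $\mathbf u^{(0)}=\mathbf 0$, $R_j=2^{-j}R$ and $N=\lfloor l/J\rfloor$. Stage $j=0,\dots,J-1$ uses $N$ fresh indices to run this method on

$$X_j=\{\mathbf u:\|\mathbf{Au}-\mathbf y\|_2\le\epsilon,\ \|\mathbf u-\mathbf u^{(j)}\|_1\le R_j\}.$$

Its average iterate is $\mathbf u^{(j+1)}$, and the output is $\hat{\mathbf x}=\mathbf u^{(J)}$. The sets are nonempty, since $\mathbf x\in X_0$ and $\mathbf u^{(j)}\in X_j$ for $j\ge1$.

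Suppose $\mathbf x\in X_j$. The martingale differences $\langle\bar{\mathbf g}_t-\mathbf g_t,\mathbf u_t-\mathbf x\rangle$ are bounded by $4\Gamma R_j$. By Azuma's inequality, their sum is at most $8\Gamma R_j\sqrt{N\ln n}$, except with probability $n^{-2}$. For $C_1$ large enough, (22) and convexity then give

$$\|\mathbf u^{(j+1)}-\mathbf x\|_1\le\Delta+R_j/4.$$

So $\|\mathbf u^{(j+1)}-\mathbf x\|_1\le R_{j+1}$ as long as $R_j\ge4\Delta$. From the first $j$ with $R_j<4\Delta$ onward, the center moves by at most $2R_j$ in total. In either case $\|\hat{\mathbf x}-\mathbf x\|_1\le\max\{12\Delta,2^{-J}R\}$, and (20) yields (18). ■

## V. Conclusions

We have shown that a random support estimate of any fixed positive accuracy overcomes the square-root bottleneck, for every incoherent tight frame with $n\ge2m$ and every fixed signal on a well-conditioned support. An estimate of size $O(\mu^2k^2\ln^2n)$ allows exact recovery in polynomial time when $k/\alpha$ is known, and this size is optimal up to logarithmic factors. Two gaps remain. One is the logarithmic factor. The other is the dependence on accuracy, since the sufficient condition involves $\alpha^2l$ and the necessary one involves $\alpha l$.
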